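# The Interpolation Property of Update-Spline-Smoothing with Sign Information Only

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper analyzes an algorithm of Heiss for learning a one-dimensional input-output-map on an equally spaced grid. In each cycle one stored value is raised or lowered by a constant increment, and the whole map is then smoothed by a cubic spline. Heiss proved convergence to the natural spline interpolant in a model where all updated points are held at their exact values.

We prove the interpolation property for the algorithm itself, for smoothing parameters $p\le 1$. The order of the queries is arbitrary within blocks of $T$ cycles, and some answers may be wrong. We assume that each updated point is queried a bounded number of times per block, and that the increments outweigh the smoothing by a margin. The threshold in this condition is exact for correct answers and fixed query counts.

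The map enters a maximum-norm band around the interpolant and stays there. The width of the band is linear in the noise level and the increment, with at most a factor $\log(2+pT)$. Its constant depends on the margin and on the spacing ratio of the updated points, but not on the size of the map. An example shows that the logarithm is necessary.

## 1 Introduction

An input-output-map is a table of $n$ stored values. In passive learning, the plant decides which entry is tested next. The learner may only be told whether this entry was too high or too low, and many entries may never be tested. Heiss 1994 [1] proposed to fill these "adaptation holes" by smoothing the table after every update.

The main result of [1], Theorem 2, concerns a model of this procedure. If at least two entries are kept at their correct values during every smoothing step, then the table converges to their natural cubic spline interpolant. The actual learner knows none of these values, corrects one entry at a time, and disturbs all entries whenever it smooths. For this learner, the interpolation property and a limit cycle of about one increment are supported in [1] by simulations.

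Our aim is a theorem with the following features:

1. one sign is obtained per cycle, and no entry is held fixed;
2. the increment and the smoothing parameter are constant;
3. the initial table is arbitrary, and so is the query order within a block of cycles;
4. bounded noise and a proportion of wrong answers are allowed;
5. the error is bounded at every entry and at every time after a stated settling time;
6. the constants do not grow with the number of stored or updated points.

Theorem 1 has these features under the spacing, counting and margin assumptions of section 4. Theorem 2 shows that the threshold in the margin assumption cannot be improved, and Theorem 3 shows that the logarithm in the error bound cannot be removed. With correct signs and stagewise reduced parameters, the exact convergence of [1, Theorem 2] is recovered from one sign per cycle (Corollary 1).

## 2 Motivation

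Consider a table in which every fifth entry is tested once per round, with increment $c$. Suppose the table is extended from one hundred entries to one million, while the amount of smoothing per round stays the same. Is the error still a fixed multiple of $c$?

A Euclidean estimate does not answer this question, because it adds up the oscillations of all tested entries. Nor can the entries be treated separately. The spline smoother has negative weights and can increase the largest error.

We shall see that the answer is yes, provided the margin assumption holds. The negative weights do have an effect: well-timed updates at many different distances can accumulate at a single entry. This accumulation is at most logarithmic in the amount of smoothing per round.

## 3 Fixed Points or Sign Updates

The fixed point model of [1] is a proximal point iteration for a constrained quadratic cost (Rockafellar 1976 [2]). Heiss 1997 [3] returned to the problem of adaptation holes with a different update rule.

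The sign algorithm is an incremental subgradient-proximal method for a sum of absolute deviations and a roughness penalty (Bertsekas 2015 [4], eqs. (2.5), (2.6)). Our margin assumption is a form of the classical exact penalty condition. For constant steps, the general theory bounds the lower limit of the cost error, with a constant that grows with the number of terms. The cost is only quadratic in the untested entries, so the resulting distance bound is of the order of the square root of the step.

Law, Walton and Yang 2022 [5] obtain errors of the order of the step for stochastic methods at a sharp minimum. Here the minimum fails to be sharp as soon as one entry is untested. Doostmohammadian and Pequito 2026 [6] give a bound of the order of the step for a different one-bit iteration, with a constant that depends on the network size. These results do not provide features 5 and 6 for the present algorithm.

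Our proof borrows three ideas:

- exponential weights for operators of higher order, as in Davies 1995 [7];
- local energy estimates for higher-order diffusion with absorption, as in Bernis 1986 [8];
- comparison with an earlier iterate to shorten a time average, as in Shamir and Zhang 2013 [9].

We apply them on a length scale determined by the current maximum error. This shows that an error well above the claimed band is eventually halved.

## 4 The Algorithm and the Assumptions

The grid is $\{1,\dots,n\}$, $n\ge3$, and $\mathbf 1_x$ is the unit vector at $x$. The Euclidean norm is $\|\cdot\|$, and $\nabla$ and $D$ denote first and second differences. Let $B$ be the tridiagonal matrix with rows $(\frac16,\frac23,\frac16)$. The global cubic spline smoother is

$$S=(\mathrm{Id}+pK)^{-1},\qquad K=D^TB^{-1}D .$$

Here $\langle Kv,v\rangle$ is the integral of the squared second derivative of the natural spline through $v$. Since $B^{-1}$ has spectrum in $[1,3]$ and $\|B^{-1}\|_\infty\le3$,

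$$\|Dv\|^2\le\langle Kv,v\rangle\le3\|Dv\|^2,\qquad \|K\|_\infty\le48 .$$

We assume $0<p\le1$, which covers all examples of [1].

Let $u$ be the goal vector and $I$ the set of the $l\ge2$ queried points. In cycle $k$ a query $j_k\in I$ arrives, and the table is changed by

$$\hat u(k+1)=S\big(\hat u(k)+c\,\sigma_k\mathbf 1_{j_k}\big),\qquad \sigma_k=\operatorname{sign}\big(u_{j_k}+\xi_k-\hat u_{j_k}(k)\big).\tag{1}$$

Here $c>0$, $\xi_k$ is noise, and $\operatorname{sign}0$ may be any number in $[-1,1]$. Fix $\delta\ge0$, and call an answer *reliable* if $|\xi_k|\le\delta$. Queries and noise may depend on the past in any way.

Let $s$ be the sampled natural cubic spline interpolant of $u$ on $I$. It minimizes $\langle Kv,v\rangle$ subject to $v=u$ on $I$. Hence $Ks$ vanishes outside $I$. At $j\in I$, the value $(Ks)_j$ is the jump of the third derivative of the spline.

Divide time into consecutive blocks of $T$ cycles and put $\theta=pT$. We assume:

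**(A1) Spacing.** The smallest distance between points of $I$ is $h$. Neighboring points of $I$ are at most $\rho h$ apart, and each end of the grid is within $\rho h$ of $I$.

**(A2) Counting.** In every block, each $j\in I$ is queried at most $b$ times. Its reliable answers outnumber its unreliable answers by at least $\mu_j$.

**(A3) Margin.** For some $\eta>0$,

$$\theta\,|(Ks)_j|\le c\,(\mu_j-\eta b)\qquad\text{for all }j\in I .$$

Every set $I$ satisfies (A1) for some $\rho\ge1$. The positive constants $C$ and $\kappa$, and those implied by $\lesssim$ and $\asymp$, depend **only on $\rho$ and $\eta$**.

The error $e(k)=\hat u(k)-s$ satisfies

$$(\mathrm{Id}+pK)\,e(k+1)=e(k)+F(k),\qquad F(k)=c\,\sigma_k\mathbf 1_{j_k}-pKs.\tag{2}$$

The vector $F(k)$ vanishes outside $I$. By (A2) and (A3),

$$\sum_{k\text{ in one block}}|F_j(k)|\le2bc .\tag{3}$$

## 5 Repeated Spline Smoothing

### 5.1 Weights and kernels

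The following elementary inequalities are proved in Appendix A. For $1\le\ell\le n$,

$$\|\nabla v\|\lesssim \ell^{-1}\|v\|+\ell\|Dv\|,\qquad \|v\|_\infty+\ell\|\nabla v\|_\infty\lesssim\ell^{-1/2}\|v\|+\ell^{3/2}\|Dv\|.\tag{4}$$

Furthermore,

$$\|v\|^2\lesssim h\sum_{j\in I}v_j^2+h^4\|Dv\|^2,\tag{5}$$

and, on a grid interval $J$ with $|J|\ge12\rho h$ points,

$$\max_J|v|\lesssim\frac h{|J|}\sum_{j\in I\cap J}|v_j|+|J|^{3/2}\|Dv\|.\tag{6}$$

Put

$$N_L(v)^2=\langle Kv,v\rangle+L^{-4}\|v\|^2 .$$

Fix a smooth function $\beta$ supported in $(-1,1)$ with $\beta(0)=1$. For $1\le\ell\le h$, the *bump* $\beta_j(x)=\beta((x-j)/\ell)$ vanishes on $I\setminus\{j\}$. The bumps have bounded overlap, so for $L\ge\ell$

$$\Big\|\sum_{j\in I} y_j\beta_j\Big\|^2\lesssim\ell\sum y_j^2,\qquad N_L\Big(\sum_{j\in I} y_j\beta_j\Big)^2\lesssim\ell^{-3}\sum y_j^2.\tag{7}$$

A growing or decaying *weight* of scale $L\ge1$ and center $x_0$ is

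$$\omega_x=\exp\Big(\pm a\sqrt{1+(x-x_0)^2/L^2}\Big)\quad\text{if }L\le n,\qquad \omega_x=1\quad\text{if }L>n .$$

In both cases $\omega_x\asymp e^{\pm a|x-x_0|/L}$. We identify $\omega$ with a diagonal matrix and write $K_\omega=\omega K\omega^{-1}$, and similarly for other matrices.

**Lemma 1** *Given $\zeta>0$, for all sufficiently small $a=a(\zeta)$, every $L\ge1$ and every weight of scale at least $L$,*

$$|\langle(K_\omega-K)v,w\rangle|\le\zeta\,N_L(v)N_L(w)\qquad\text{for all }v,w\in\mathbb C^n.\tag{8}$$

**Proof:** We may assume that $\omega$ is not constant, so $L\le n$. With $\alpha_\pm=\omega_x/\omega_{x\pm1}$, the entry of $(D_\omega-D)v$ at $x$ is

$$(\alpha_+-1)(v_{x+1}-v_x)+(\alpha_--1)(v_{x-1}-v_x)+(\alpha_++\alpha_--2)v_x .$$

The first two coefficients are $O(a/L)$ and the third is $O(a/L^2)$. By (4), $\|(D_\omega-D)v\|\lesssim aN_L(v)$. The same holds for $\omega^{-1}$.

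Also $\|B_\omega-B\|\lesssim a$, hence $\|B_\omega^{-1}-B^{-1}\|\lesssim a$. Insert these bounds into $K_\omega=(D_{\omega^{-1}})^TB_\omega^{-1}D_\omega$. ∎

Let $H$ be the space of vectors vanishing on $I$. By (5), we can fix $\zeta\le1/100$, depending only on $\rho$, such that

$$\zeta N_{h/2}(v)^2\le\tfrac12\langle Kv,v\rangle\qquad\text{for }v\in H.\tag{9}$$

This fixes $a$ for the rest of the paper.

Two smoothers are treated together. In the *free* case, $A=K$ and $P=S$. In the *fixed point* case, $A$ is the submatrix of $K$ with indices outside $I$, and $P=(\mathrm{Id}+pA)^{-1}$ acts on $H$. The bandwidth after $t$ steps is measured by

$$r_t=(1+2pt)^{1/4}.$$

For any length $r\ge1$ write $\bar r=\min(r,n)$. Then

$$\sum_xe^{-a|x-x_0|/r}\lesssim\bar r,\qquad\sum_{j\in I}e^{-a|j-x_0|/r}\lesssim\frac{\bar r}{\min(r,h)} .\tag{10}$$

**Lemma 2** *Let $t\ge0$, $r=r_t$, and let $\omega$ have scale at least $r$. Put*

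$$[v]_r=\|v\|+r^2N_r(v)+r^4\|A_\omega v\|+\bar r^{1/2}\|v\|_\infty+\bar r^{3/2}\|\nabla v\|_\infty .$$

*In both cases,*

$$[\omega P^tf]_r\lesssim\|\omega f\|,\qquad[\omega P^t\mathbf 1_x]_r\lesssim\bar r^{-1/2}\omega_x,\tag{11}$$

$$|P^t(x,y)|+r^4|(AP^t)(x,y)|\lesssim\bar r^{-1}e^{-a|x-y|/r}.\tag{12}$$

**Proof:** Let $t\ge1$, $|\arg z|\ge\pi/4$ and $|z|\ge1/(2pt)\ge r^{-4}$. By (8),

$$|\langle(A_\omega-z)w,w\rangle|\ge\big(\sin\tfrac\pi8-\zeta\big)\big(\langle Kw,w\rangle+|z|\,\|w\|^2\big).$$

Hence $\|(A_\omega-z)^{-1}\|\le4/|z|$.

Apply Cauchy's formula on the boundary of $\{|\arg z|<\pi/4\}\cup\{|z|<1/(2pt)\}$. This region contains the spectrum of $A_\omega$ and excludes $-1/p$. On the arc, $|1+pz|^{-t}\le2$. On the rays, $|1+pz|\ge1+p|z|/\sqrt2$. Integration gives

$$\|P_\omega^t\|\lesssim1\quad(t\ge1),\qquad\|pA_\omega P_\omega^t\|\lesssim1/t\quad(t\ge2).$$

By (8) we also have $\|A_\omega\|\lesssim1$. Since $p\le1$, it follows that $\|A_\omega P_\omega^t\|\lesssim r^{-4}$ for all $t\ge0$.

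Again by (8), $N_r(v)^2\le2(\langle A_\omega v,v\rangle+r^{-4}\|v\|^2)$. Together with (4) for $\ell=\bar r$, this proves the first bound in (11).

Apply the maximum-norm part of that bound to $\omega^{-1}$ and transpose. This gives $\|\omega P^t\mathbf 1_x\|\lesssim\bar r^{-1/2}\omega_x$.

Now split $t$ into $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$. Both parts have bandwidth comparable to $r$, and composition gives the second bound in (11). Splitting once more, with a growing weight of scale $r$ centered at $x$, gives (12). ∎

In particular, since $S^t-S^{t+1}=pKS^{t+1}$,

$$\|S^t\|_\infty\lesssim1,\qquad\|S^t-S^{t+1}\|_\infty\lesssim\frac1{t+1}.\tag{13}$$

### 5.2 Points which are never updated

The next lemma is a maximum principle with a constant, of the type known for elliptic equations of higher order (Agmon 1960 [10]).

**Lemma 3** *If $e(k)$ satisfies (2) with arbitrary vectors $F(k)$ supported in $I$, then*

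$$\|e(k)\|_\infty\lesssim e^{-\kappa pk/h^4}\|e(0)\|_\infty+\max_{0\le k'\le k}\ \max_{j\in I}|e_j(k')| .$$

**Proof:** Use the fixed point case. Let $x\notin I$, and let $d\lesssim h$ be its distance from $I$. Let $f\in H$ agree with $e(0)$ outside $I$. The rows of (2) outside $I$ give

$$e_x(k)=(P^kf)_x-p\sum_{t=1}^k\sum_{j\in I}(KP^t\mathbf 1_x)_j\,e_j(k-t+1).\tag{14}$$

Let $t_0$ be the largest integer with $r_{t_0}\le h$. Then $r_{t_0}\ge h/2$. Write $t=t_1+t_2+t_3$, where

$$t_1=\min(\lfloor t/2\rfloor,t_0),\qquad t_3=\min(\lceil t/2\rceil,t_0),\qquad t_2=(t-2t_0)_+ .$$

Put $r=r_{t_3}\asymp r_{t_1}$, so that $r\le h$. Take the growing weight of scale $r$ centered at $x$.

If $t_2>0$, then $r\ge h/2$. In that case (5), (8) and (9) give $\langle A_\omega v,v\rangle\gtrsim h^{-4}\|v\|^2$ on $H$. Thus in all cases

$$\|P_\omega^{t_2}\|\le\chi_t:=e^{-\kappa pt_2/h^4}.$$

Composing the three factors and using (11) gives $|P^t(x,y)|\lesssim\chi_t\,r^{-1}e^{-a|x-y|/r}$. Since $pt_0\le h^4$, this bounds the first term of (14) as required.

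Every $w\in H$ satisfies $|w_x|\le d\,\|\nabla w\|_\infty$. Transposing the gradient part of (11) therefore gives $\|\omega P^{t_1}\mathbf 1_x\|\lesssim d\,r^{-3/2}$. Consequently $v=\omega P^t\mathbf 1_x$ satisfies

$$[v]_r\lesssim\chi_t\,d\,r^{-3/2}.$$

Use bumps of width $r$. Since $\beta_j-\mathbf 1_j\in H$, (7) and (8) yield

$$|(K_\omega v)_j|=|\langle K_\omega v,\beta_j\rangle-\langle A_\omega v,\beta_j-\mathbf 1_j\rangle|\lesssim r^{-3/2}N_r(v)+r^{1/2}\|A_\omega v\|\lesssim\chi_t\,d\,r^{-5}.$$

Divide by $\omega_j$ and sum over the points of $I$, which are at least $r$ apart:

$$p\sum_{j\in I}|(KP^t\mathbf 1_x)_j|\lesssim\chi_t\,\frac p{r^4}\,\frac dr\,e^{-ad/r}.$$

Among $1\le t\le2t_0$, at most $C2^{4i}/p$ indices have $2^i\le r<2^{i+1}$. These indices contribute at most

$$C\sum_{i\ge0}d\,2^{-i}e^{-ad2^{-i-1}}\lesssim1 .$$

The indices $t>2t_0$ contribute at most $Cph^{-4}\sum_{t>2t_0}\chi_t\lesssim1$. So the coefficients in (14) have a bounded absolute sum. ∎

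**Conclusion:** For $p\le1$, setting the errors on $I$ to zero recovers [1, Theorem 2], with a maximum-norm rate independent of $n$. For the actual algorithm, the errors on $I$ remain to be controlled.

## 6 Convergence and Stability

Define

$$\Lambda=1+\frac{\log(2+pT)}h,\qquad\varepsilon=\delta+bc\,\Lambda,\qquad M_0=\|\hat u(0)-s\|_\infty .$$

**Theorem 1** *Let $0<p\le1$ and assume (A1)–(A3). There is a constant $C$, depending only on $\rho$ and $\eta$, such that every run of (1) satisfies*

$$\|\hat u(k)-s\|_\infty\le C(M_0+\varepsilon)\qquad\text{for all }k\ge0,\tag{15}$$

$$\|\hat u(k)-s\|_\infty\le C\varepsilon\qquad\text{for all }k\ge k_0,\tag{16}$$

*where*

$$k_0=C\left(\frac{hT\,M_0}{bc}+\frac{h^4}p\log\Big(2+\frac{M_0}\varepsilon\Big)\right).\tag{17}$$

The proof answers three questions:

1. How much can recent updates accumulate? (section 6.1)
2. Can a large error persist at an updated point? (section 6.2)
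3. How long does the whole map take to settle? (section 6.3)

In this section we scale the output so that $bc=1$.

### 6.1 Accumulation of updates

For integers $m\ge1$ put

$$R_m=r_{mT}=(1+2\theta m)^{1/4},\qquad g(m)=\frac m{\min(R_m,h)} .$$

The function $g$ is increasing, $m/h\le g(m)\le m$, and $g(m+1)\le2g(m)$.

**Lemma 4** *For $0\le t\le\min(k,2mT)$,*

$$\|e(k)-S^te(k-t)\|_\infty\lesssim\Lambda+g(m).$$

**Proof:** The difference equals $\sum_{t'=1}^tS^{t'}F(k-t')$. By (3), the terms with $iT<t'\le(i+1)T$ contribute at most

$$4\sum_{j\in I}\ \max_{iT<t'\le(i+1)T}|S^{t'}(x,j)|$$

to the entry at $x$.

For $i=0$, (12) bounds the maximum by $C(1+|x-j|)^{-1}e^{-a|x-j|/(2R_1)}$. Its sum over $I$ is $O(\Lambda)$.

For $1\le i<2m$, (10) and (12) bound the contribution by

$$\frac C{\min(R_i,h)}\lesssim\frac{(m/i)^{1/4}}{\min(R_m,h)} .$$

Sum over $i$. ∎

### 6.2 Points which are updated

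In this section $C_\gamma$ denotes constants that may also depend on $\gamma$.

**Lemma 5** *For each $\gamma\in(0,1]$ there is a constant $C^*_\gamma$ with the following property. Suppose that*

$$M\ge C^*_\gamma\varepsilon,\qquad\|e(k')\|_\infty\le M\quad(0\le k'\le k),$$

*and that either (i) $k\ge C^*_\gamma hMT$ or (ii) $M_0\le M/C^*_\gamma$. Then*

$$\max_{j\in I}|e_j(k)|\le C\gamma M,$$

*where $C$ does not depend on $\gamma$.*

**Proof:** A large integer $q=q(\gamma,\rho,\eta)\ge\max(2,1/\gamma)$ will be chosen at the end, and we take $C^*_\gamma=3q^8$. The other constants do not depend on $q$.

**a) Choice of scales.** Choose $m$ with

$$\gamma M/2\le g(m)\le\gamma M,\tag{18}$$

and put $R=R_m$. Then $m\le hM$. If $k<mT$, we are in case (ii), and the claim follows from Lemma 4 and (13).

Otherwise consider the last $\nu=\min(q^4m,\lfloor k/T\rfloor)\ge m$ complete blocks before time $k$. Number them backwards, so that block 1 is the latest. In case (i), $\nu=q^4m$, and at least $q^4$ blocks precede them.

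Within each of these blocks, endpoints included, every entry of $e$ oscillates by at most

$$\Omega\lesssim M/q^4.\tag{19}$$

Indeed, if $q^4$ blocks precede the given one, start Lemma 4 that many blocks earlier. By (13), the oscillation is $O(M/q^4+\Lambda+q^4)$. If fewer blocks precede it, we are in case (ii), and the error itself is $O(M_0+\Lambda+q^4)$. Both bounds give (19).

Fix $j_0\in I$. Let $\omega$ be the decaying weight of scale $L=qR$ centered at $j_0$, and write $N=N_L$. Among the $T$ states produced in block $i$, let $e(k_i)$ minimize $N(\omega e)$. Define the local cost

$$E_i=\theta N(U_i)^2+\eta\sum_{j\in I}\omega_j^2|e_j(k_i)|,\qquad U_i=\omega e(k_i).$$

**b) Energy balance of a block.** Let $Z\in H$ and $W(t)=\omega e(t)-Z$. With $U=\omega e(t+1)$, eq. (2) reads $W(t+1)+pK_\omega U=W(t)+\omega F(t)$. Taking squared norms gives

$$\|W(t+1)\|^2+2p\langle K_\omega U,U-Z\rangle\le\|W(t)\|^2+\sum_{j\in I}\omega_j^2\big(2F_j(t)e_j(t)+F_j(t)^2\big).\tag{20}$$

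We have $2\langle KU,U-Z\rangle\ge\langle KU,U\rangle-\langle KZ,Z\rangle$. Hence, by (8),

$$2\langle K_\omega U,U-Z\rangle\ge0.9\,N(U)^2-1.1\,N(Z)^2-L^{-4}\|U\|^2 .$$

A reliable answer at $j$ satisfies $\sigma_te_j(t)\le-|e_j(t)|+2\delta$. Any answer satisfies $\sigma_te_j(t)\le|e_j(t)|$. Therefore (A2), (A3) and (19) imply

$$\sum_{t\text{ in block }i}F_j(t)e_j(t)\le-\eta|e_j(k_i)|+2\Omega+2\delta .$$

Sum (20) over the block, using (3) for the squares. The result is

$$\|W(\text{end})\|^2-\|W(\text{start})\|^2+0.9\,E_i\le1.1\,\theta N(Z)^2+\Gamma,\qquad\Gamma=C\,\frac{M^2\bar R}{q^3m}.\tag{21}$$

To check the size of $\Gamma$, use $R^4\ge\theta m$, (10), (18) and (19):

$$\theta L^{-4}\|U\|^2\lesssim\frac{M^2q\bar R}{q^4m},\qquad(\Omega+\delta+1)\sum_{j\in I}\omega_j^2\lesssim\frac M{q^4}\cdot\frac{q\bar R\,g(m)}m\le\frac{M^2\bar R}{q^3m}.$$

For the part of block $i$ after time $k_i$, we use (3) in place of the sign information. This gives

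$$\|W(\text{end})\|^2\le\|U_i-Z\|^2+CE_i+1.1\,\theta N(Z)^2+\Gamma.\tag{22}$$

**c) A comparison vector.** For each $i$ there is $Z\in H$ with

$$\theta N(Z)^2\le1.5\,E_i,\qquad\|U_i-Z\|^2\le C_\gamma mE_i.\tag{23}$$

To construct it, put $\ell=\max\{1,(C_1\theta M)^{1/3}\}$, with $C_1=C_1(\rho,\eta)$ large. If $R<h$, then (18) gives $\theta M\le R^3/\gamma$. Thus in all cases

$$\min(\ell,h)\le C_\gamma\min(R,h),\qquad M\min(\ell,h)\le C_\gamma m .$$

We take $q$ so large that $L\ge\min(\ell,h)$. Note also that $\sum_{j\in I}(U_i)_j^2\le ME_i/\eta$.

If $\ell\le h$, take $Z=U_i-\sum_{j\in I}(U_i)_j\beta_j$, with bumps of width $\ell$. By (7),

$$\|U_i-Z\|^2\lesssim\ell ME_i,\qquad\theta N(U_i-Z)^2\le C\theta\ell^{-3}ME_i\le E_i/25$$

for large $C_1$. This gives (23).

If $\ell>h$, take $Z=0$. Now $h^3<C_1\theta M$, so (5) gives

$$\|U_i\|^2\lesssim(hM+h^4/\theta)E_i\lesssim hME_i .$$

Again (23) follows.

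**d) The cost is small at a recent time.** Put $\Sigma_i=\sum_{i'=1}^i(E_{i'}+2\Gamma)$.

At the start of block $\nu$ we have $\|\omega e\|^2\lesssim\nu\Gamma$. If $\nu=q^4m$, this follows from $\|\omega e\|^2\lesssim M^2q\bar R$. Otherwise the block starts at time zero and (ii) holds, so $\|\omega e\|^2\lesssim M_0^2q\bar R\lesssim m\Gamma$. Summing (21) with $Z=0$ therefore gives

$$\Sigma_\nu\lesssim\nu\Gamma .$$

For $1\le i<\nu$, take the comparison vector of block $i+1$. Add (22) for that block and (21) for blocks $i,\dots,1$. Since $1.1\cdot1.5/0.9<2$, we obtain

$$E_1+\dots+E_i\le2(i+m_1)E_{i+1}+2(i+1)\Gamma,\qquad m_1=C_\gamma m\ge1 .$$

It follows that $\Sigma_i\le2(i+m_1)(\Sigma_{i+1}-\Sigma_i)$. Because $1+\frac1{2y}\ge\sqrt{1+1/y}$, the sequence $\Sigma_i/\sqrt{i+m_1}$ is nondecreasing. Hence

$$\Sigma_m\le C_\gamma\sqrt{m\nu}\;\Gamma\le C_\gamma q^2m\,\Gamma .$$

So there is an index $i\le m$ with

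$$X:=\frac{mE_i}{\bar R}\le C_\gamma\frac{M^2}q.\tag{24}$$

**e) From the cost to the error.** For this $i$, put $v=e(k_i)$ and $t=k-k_i\le2mT$. Then

$$(S^tv-v)_{j_0}=-p\sum_{t'=1}^t\big\langle K_\omega U_i,\ \omega^{-1}S^{t'}\mathbf 1_{j_0}\big\rangle .$$

We have $(t'/2mT)^{1/4}R\le r_{t'}\le L$. By (8) and (11),

$$|(S^tv-v)_{j_0}|\lesssim N(U_i)\,p\sum_{t'=1}^{2mT}r_{t'}^{-2}\,\bar r_{t'}^{-1/2}\lesssim N(U_i)\,\frac{\theta m}{R^2\bar R^{1/2}}\le\sqrt X.\tag{25}$$

It remains to bound $v_{j_0}$. If $\bar R<13\rho h$, then $|v_{j_0}|\lesssim E_i\lesssim X/g(m)$.

Otherwise $R^4\le4\theta m$. Apply (6) to $U_i$ on an interval of $\lfloor\bar R\rfloor$ points containing $j_0$, where $\omega\asymp1$. This gives

$$|v_{j_0}|\lesssim\frac h{\bar R}E_i+\Big(\frac{\bar R^3E_i}\theta\Big)^{1/2}\lesssim\frac X{g(m)}+\sqrt X .$$

Combining these bounds with Lemma 4, (18), (24) and (25), we find

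$$|e_{j_0}(k)|\le C(\Lambda+\gamma M)+C_\gamma Mq^{-1/2}.$$

Choose $q$ so that $C_\gamma q^{-1/2}\le\gamma$. Since $\Lambda\le\gamma M$, the lemma follows. ∎

### 6.3 Settling of the whole map

**Proof of Theorem 1:** Fix $\gamma$ so small that the bound of Lemma 5, multiplied by the constant of Lemma 3, is at most $M/4$.

a) Let $M$ be the maximum of $\|e(k')\|_\infty$ over $0\le k'\le k$. If $M\ge C^*_\gamma(M_0+\varepsilon)$, case (ii) of Lemma 5 applies at each of these times. Lemma 3 then gives $M\le CM_0+M/4$. This proves (15).

b) Suppose that $\|e\|_\infty\le M$ from some block boundary on, where $M\ge C^*_\gamma\varepsilon$. Restart time there. After $C^*_\gamma hMT$ cycles, case (i) of Lemma 5 applies at all later times. Apply Lemma 3 from that moment. After another $Ch^4/p$ cycles, the error is permanently at most $M/2$.

If $M_0\le\varepsilon$, then (16) follows from (15). Otherwise start with $M=CM_0$ and repeat b) until $M<C^*_\gamma\varepsilon$. There are $O(\log(2+M_0/\varepsilon))$ halvings, and the times $hMT$ form a geometric series. This gives (16) and (17). ∎

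The bounds at time $k$ use (A2) only up to the block containing $k$.

**Conclusion:** If each point of $I$ receives one correct answer per block and $pT\le1$, then under (A1) and (A3) the final error is at most $Cc$, however large the table is.

## 7 Limits of the Interpolation Property

### 7.1 Smoothing stronger than updating

**Theorem 2** *If a point $j\in I$ is queried at most $\mu$ times in every block, then every run of (1) satisfies*

$$\limsup_{k\to\infty}\|\hat u(k)-s\|_\infty\ge\frac1{48}\Big(|(Ks)_j|-\frac{c\mu}{pT}\Big).$$

**Proof:** We may assume that $e$ is bounded. Sum row $j$ of (2) over the first $i$ blocks and divide by $ipT$. The time average $\bar e$ satisfies

$$|(K\bar e)_j|\ge|(Ks)_j|-c\mu/\theta-o(1)\qquad(i\to\infty).$$

Now use $\|K\|_\infty\le48$. ∎

Suppose that all answers are correct and that $j$ is queried exactly $\mu_j\ge1$ times per block. Let $c$ and $p$ tend to zero with a fixed ratio. The final error tends to zero if

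$$\max_{j\in I}\frac{pT\,|(Ks)_j|}{c\,\mu_j}<1,$$

and it stays bounded away from zero if this maximum exceeds 1.

Two other parts of Theorem 1 are also necessary.

- *The first term of the settling time.* Smoothing preserves the sum of the entries, and one block changes this sum by at most $bcl\le2bcn/h$. A constant initial error $M_0$ therefore needs at least $hM_0/(4bc)$ blocks to be halved.
- *Dependence on $\rho$.* Take $I=\{1,2\}$, $u=0$, alternating queries, and constant noise $\delta$ at the point 2 only. Theorem 1, applied to the shifted data, shows that for small $c$ the table settles near a line of slope $\delta$. Its error is close to $(n-1)\delta$.

### 7.2 A limit cycle much larger than the increment

**Theorem 3** *There is an absolute constant $\kappa>0$ such that the following holds for every sufficiently large $\theta$. There are $n$, $T$ and $p\le1$ with $pT=\theta$, and a periodic run of (1) with $u=0$ and no noise, in which every grid point is queried once or twice per block and*

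$$\limsup_{k\to\infty}\|\hat u(k)\|_\infty\ge\kappa\,c\log\theta .$$

Here (A1)–(A3) hold with $h=\rho=1$, $b=2$ and $\eta=1/2$. Thus (16) has the correct order for $h=1$.

**Proof:** Let $c=1$.

**a) The negative part of the kernel.** On the infinite grid, $K$ has the symbol $\lambda(\phi)=12(1-\cos\phi)^2/(2+\cos\phi)$. Put

$$G(\tau,x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\tau\lambda(\phi)}\cos(x\phi)\,d\phi,\qquad\Phi(y)=\frac1{2\pi}\int_{\mathbb R}e^{-\phi^4}\cos(y\phi)\,d\phi .$$

We have $\lambda(\phi)\asymp\phi^4$ on $[-\pi,\pi]$, and $\lambda(\phi)/\phi^4\to1$ at zero. Hence $|G(\tau,x)|\lesssim\tau^{-1/4}$. By dominated convergence,

$$\tau^{1/4}G(\tau,x)-\Phi(x\tau^{-1/4})\to0\qquad(\tau\to\infty),$$

uniformly in $x$.

The function $\Phi$ is even, $\Phi(0)>0$, and $\int y^2\Phi(y)\,dy=0$. So $\Phi(y_0)<0$ for some $y_0>0$. Consequently there are $\kappa_1,x_1>0$ with

$$G(\tau,x)\le-\kappa_1/x\qquad\text{if }x\ge x_1\text{ and }|x\tau^{-1/4}-y_0|\le\kappa_1.\tag{26}$$

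Take an integer $d\ge x_1$, and put $\tau_i=(di/y_0)^4$ for $1\le i\le N=\lfloor\theta^{1/9}\rfloor$. For a sufficiently large absolute constant $d$,

$$-\sum_{i=1}^NG(\tau_i,di)\ge\frac{\kappa_1}d\log N,\qquad\sum_{i'>i}G\big(\tau_{i'}-\tau_i,\,d(i'-i)\big)\le\frac18\quad\text{for every }i.\tag{27}$$

The first bound follows from (26). In the second sum, (26) makes the terms with $i'\ge qi$ negative, for a suitable absolute constant $q$. Since $i'^4-i^4\ge i^3(i'-i)$, the other terms total at most

$$Cd^{-1}i^{-3/4}\sum_{1\le j\le qi}j^{-1/4}\le Cq^{3/4}/d .$$

Fix $d$ accordingly.

**b) The query order.** Fix $\theta$ so large that $\tau_N\le\theta/4$. We will let $n\to\infty$, with

$$T=n+N,\qquad p=\theta/T,\qquad x_0=\lfloor n/8\rfloor .$$

In each block, query $1,\dots,n$ in increasing order. Insert an extra query of $x_0+di$ at cycle $k_i=\lfloor T/2\rfloor-\lceil\tau_i/p\rceil$. For large $n$ these cycles are distinct. At each of them, the regular sweep is already at least $n/9$ points beyond $x_0+dN$.

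Prescribe the sign $+1$ for regular queries and $-1$ for extra queries. We construct a trajectory with $\hat u(T)=-\hat u(0)$, and then check that these are the true signs.

Let $z(k)$ equal $1/2$ at the points already swept and $-1/2$ elsewhere. Put

$$v(k)=-\sum_{k_i<k}S^{k-k_i}\mathbf 1_{x_0+di}.$$

The trajectories with the prescribed signs are $\hat u=z+v+w$, where

$$w(k)=S^kw(0)+w^0(k),\qquad w^0(k)=-p\sum_{t=1}^kS^tKz(k-t+1).$$

The vector $Dz(k)$ has at most two nonzero entries, both next to the front of the sweep. For a growing weight of scale $r_T$ centered there, the bounds in the proof of Lemma 1 give $\|\omega Kz(k)\|\lesssim1$. The front stays at each position for at most $N+1$ cycles. Thus (11) gives $\|w^0(k)\|_\infty\lesssim p(N+1)r_T$, and

$$\max_{k\le T}\|w^0(k)\|\to0\qquad(n\to\infty).$$

Also by (11), $\|v(T)\|\lesssim N\theta^{-1/8}$ for large $n$. Choose

$$w(0)=-(\mathrm{Id}+S^T)^{-1}\big(w^0(T)+v(T)\big),$$

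where $S^T$ is the $T$-th power. Then $\hat u(T)=-\hat u(0)$. The spectrum of $S$ lies in $(0,1]$. Therefore, taking first $\theta$ and then $n$ large, we have $\|w(k)\|_\infty\le1/8$ throughout the block.

**c) Verification of the signs.** Centered at $x_0$ and extended by zero, the matrices $K$ converge strongly on $\ell^2(\mathbb Z)$ to the operator with symbol $\lambda$. This follows from the Neumann series for $B^{-1}$. Their spectra lie in $[0,48]$, where $(1+py)^{-t}\to e^{-\tau y}$ uniformly if $p\to0$ and $pt\to\tau$. Hence, for fixed $x$ and $x'$,

$$S^t(x_0+x,\,x_0+x')\to G(\tau,x-x').$$

At a regular query, the queried entry of $z$ is $-1/2$. The entry of $v$ tends to zero uniformly, by (12) and the distance $n/9$. So the stored value is negative, and the true sign is $+1$.

At an extra query, the entry of $z$ is $1/2$. By (27), the entry of $v$ is at least $-1/8-o(1)$. So the stored value is positive, and the true sign is $-1$.

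The trajectory is therefore a run of (1). The algorithm is odd when $u=0$, so this run has period $2T$. Finally, (27) gives

$$\hat u_{x_0}(\lfloor T/2\rfloor)\ge\frac{\kappa_1}d\log N\ge\kappa\log\theta$$

for large $n$. ∎

## 8 Realization

Three design rules follow from Theorem 1. In all of them $p\le1$ and (A1) are assumed.

The first reduces the parameters in stages, a familiar device for sharp minima (see [5]).

**Corollary 1 (exact convergence)** *Assume (A2) and (A3) with $\delta=0$. Let $Q$ be a multiple of $T$ with*

$$Q\ge C\Big(hT\,Y+\frac{h^4}p\log(2+Y)\Big),\qquad Y=\Lambda+\frac{M_0}{bc}.$$

*In stage $i=0,1,\dots$, run (1) for $2^iQ$ cycles with parameters $2^{-i}c$ and $2^{-i}p$. Then*

$$\|\hat u(k)-s\|_\infty\lesssim bc\,\Lambda\,Q/k\qquad\text{for all }k\ge Q .$$

**Proof:** The joint scaling preserves (A3) and does not increase $\Lambda$. Stage 0 is longer than its settling time, so it ends with error at most $C_0bc\Lambda$, where $C_0$ is the constant in (16).

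If stage $i-1$ ends with error at most $C_02^{1-i}bc\Lambda$, the settling time of stage $i$ is

$$O\big(hT\Lambda+2^ih^4p^{-1}\log(2+\Lambda)\big).$$

This is at most $2^iQ$, so stage $i$ ends with error at most $C_02^{-i}bc\Lambda$. During this stage $k<2^{i+1}Q$, and by (15) the error is $O(2^{-i}bc\Lambda)$. ∎

**Corollary 2 (slowly varying goal)** *Assume (A2). Let the goal vary with time, and let its interpolants $s(k)$ satisfy (A3) and*

$$\|s(k+1)-s(k)\|_\infty\le V,\qquad0<V\le\kappa\,\frac{bc}{hT},$$

*with $\kappa=\kappa(\rho,\eta)$ sufficiently small. Then, for constant $c$ and $p$,*

$$\limsup_{k\to\infty}\|\hat u(k)-s(k)\|_\infty\lesssim\varepsilon+Vh^4/p .$$

**Proof:** Put $C_2=2C_0+1$ and $y_*=\varepsilon+Vh^4/(\kappa p)$. Suppose that the error at a block boundary is at most $2C_2y$, where $y\ge y_*$.

Freeze the goal for the next $Q=T\lfloor y/(VT)\rfloor\ge y/(2V)$ cycles, and count its motion as additional noise of size $y$. The settling time (17) is then

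$$O\big(hTy/(bc)+h^4/p\big)=O(\kappa y/V),$$

which is at most $Q$ for small $\kappa$. The error relative to the moving goal is therefore $O(y)$ during these cycles, and at most $C_2y$ at their end. Repeat with $\max(y/2,y_*)$ in place of $y$. ∎

**Corollary 3 (random queries)** *Let the pairs $(j_k,\xi_k)$ be independent and identically distributed. Put*

$$\pi=\max_j\Pr(j_k=j),\qquad\pi_j=\Pr(j_k=j,\ |\xi_k|\le\delta)-\Pr(j_k=j,\ |\xi_k|>\delta).$$

*Assume $p|(Ks)_j|\le c(\pi_j-3\eta\pi)$ on $I$. For an integer horizon $k_1\ge1$ and $0<\alpha<1$, put*

$$T=\lceil C\pi^{-1}\log(2lk_1/\alpha)\rceil,\qquad b=2\pi T .$$

*With probability at least $1-\alpha$,*

$$\|\hat u(k)-s\|_\infty\lesssim\delta+c\,\Lambda\log(2lk_1/\alpha)\qquad\text{for all }k_0\le k\le k_1 .$$

**Proof:** Take $\mu_j=(\pi_j-\eta\pi)T$. Then (A3) holds. By Bernstein's inequality, (A2) fails for a given point and block with probability at most $2e^{-\kappa\pi T}$. Take the union over $I$ and the first $k_1+1$ blocks, and apply Theorem 1. ∎

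## 9 Conclusion

The interpolation property of global update-spline-smoothing does not require the updated points to be known or held fixed. For $p\le1$ and under (A1)–(A3), one sign per cycle brings the whole table permanently within

$$C(\rho,\eta)\Big[\delta+bc\Big(1+\frac{\log(2+pT)}h\Big)\Big]$$

of the natural spline interpolant. For correct answers and fixed query counts, the threshold between updating and smoothing is exact. The logarithm is attained when all points are updated.

The constant $C(\rho,\eta)$ has not been evaluated, and the logarithmic lower bound has been proved only for $h=1$. The moving window smoother of [1] and maps with several inputs are not covered.

## Appendix A

Proof of eqs. (4)–(6). On a grid interval $J$, any two first differences of $v$ differ by at most $|J|^{1/2}\|Dv\|_J$. Here $\|Dv\|_J$ includes only the stencils contained in $J$.

Let $w$ be the straight line agreeing with $v$ at two points of $J$. Its slope is an average of first differences of $v$. Therefore

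$$\max_J|v-w|+|J|\max_J|\nabla(v-w)|\le2|J|^{3/2}\|Dv\|_J.\tag{28}$$

For (4), cover the grid by intervals of at least three points and of length comparable to $\ell$, overlapping only at endpoints. In each interval, choose the two points where $|v|$ is smallest in the two outer thirds. Then $|w|+\ell|\nabla w|\lesssim\ell^{-1/2}\|v\|_J$ on $J$. Eq. (28) gives the maximum-norm bound. Squaring the local gradient bounds and summing gives the other one.

For (5), use the intervals between neighboring points of $I$, extending the first and last to the ends of the grid. Interpolate at these two points, square (28), and sum.

For (6), each outer third of $J$ contains at least $\kappa|J|/h$ points of $I$. In each third choose such a point with the smallest $|v_j|$, and apply (28).

## References

[1] M. Heiss, Inverse passive learning of an input-output-map through update-spline-smoothing, *IEEE Trans. Automatic Control* 39 (1994), 259–268. Theorem numbers refer to the report version.

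[2] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976), 877–898.

[3] M. Heiss, Online learning or tracking of discrete input-output maps, *IEEE Trans. Systems, Man, and Cybernetics A* 27 (1997), 657–668.

[4] D. P. Bertsekas, Incremental gradient, subgradient, and proximal methods for convex optimization: a survey, arXiv:1507.01030, 2015.

[5] K. J. H. Law, N. Walton and S. Yang, Exponential concentration in stochastic approximation, arXiv:2208.07243, 2022.

[6] M. Doostmohammadian and S. Pequito, Low-bit distributed constrained optimization with application to optimal scheduling and allocation, arXiv:2610.24431, 2026.

[7] E. B. Davies, Uniformly elliptic operators with measurable coefficients, *J. Functional Analysis* 132 (1995), 141–169.

[8] F. Bernis, Finite speed of propagation and asymptotic rates for some nonlinear higher order parabolic equations with absorption, *Proc. Royal Soc. Edinburgh A* 104 (1986), 1–19.

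[9] O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, *Proc. ICML*, 2013.

[10] S. Agmon, Maximum theorems for solutions of higher order elliptic equations, *Bull. Amer. Math. Soc.* 66 (1960), 77–80.
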